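\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\scal}[1]{\langle#1\rangle}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Conservation laws of the zigzag process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find all the conserved quantities of the canonical zigzag process for an
arbitrary positive log-concave target density on $\R^d$. They are functions of
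the signs of the angular momenta about a single point. The ergodic components
correspond to the connected components of an explicit finite graph. There are at
most $2^{d-1}(d-1)!$ of them, with equality only for functions of the maximum
norm. In the plane, the position converges to the target even when the process
is reducible. In every higher dimension there is a linear image of the product
Laplace law for which it converges to a wrong limit from almost every starting
point. Deciding ergodicity for polyhedral potentials is coNP-hard. The proof
rests on the fact that the boundary between two components is flat and carries a
zigzag process of one dimension less.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The zigzag process \cite{BFR} samples from a density proportional to $e^{-U}$ by
moving every coordinate at unit speed and reversing it at random times. With the
canonical rates, a coordinate can only be reversed while it moves uphill.
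Bierkens, Roberts and Zitt \cite{BRZ} proved that this is enough for ergodicity
when $U$ is $\mathcal C^3$, has a nondegenerate local minimum and satisfies a
logarithmic growth condition. Later work on the process without refreshment
keeps the smoothness and nondegeneracy assumptions \cite{VR,DDZ}, while the
hypocoercive estimates of \cite{ADNR,LW} use some form of refreshment. A recent
survey is \cite{Bie}.

One attraction of the process is that it can be run without any smoothing when
$U$ has kinks, as it does for Laplace or total variation priors. This was
advocated by Goldman, Sell and Singh \cite{GSS}, and the target remains
invariant in such situations \cite{GSS,CPWF}. Ergodicity may however be lost.
It is observed in \cite[Example 1]{BRZ} that for $U(x)=\max(|x_1|,|x_2|)$ the
process turns around the origin in the same sense forever.

That example is used in \cite{BRZ} as a warning. We take it as the first
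instance of a conservation law, and ask for all the others. \emph{What can the
zigzag process remember about its starting point, and does this memory affect
the law of the position?} In the planar example it does not, so the sampler
gives correct answers although it is reducible.

We answer the question for every convex $U$ on $\R^d$. It is known that the
Bouncy Particle Sampler without refreshment is reducible for isotropic Gaussian
targets \cite{BVD}, the reason being that it conserves angular momentum. It
turns out that angular momentum is also the only obstruction for the zigzag
process, which can retain nothing more than the signs of its components. To our
knowledge, the ergodic components have not previously been described in any
reducible case beyond the planar example.

\subsection{Preliminaries}

A \emph{convex potential} is a convex function $U:\R^d\to\R$ with
$\int e^{-U}<\infty$, or equivalently with $U(x)\to\infty$ as $|x|\to\infty$.
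Let $\overline\pi$ be the probability measure with density proportional to
$e^{-U}$. On $E=\R^d\times\{-1,1\}^d$, let $\pi$ be the product of
$\overline\pi$ and the uniform law. The \emph{projection} of a subset of $E$ is
its image in $\R^d$. The map $F_i$ changes the sign of the $i$-th component of a
velocity, and $F_S=\prod_{i\in S}F_i$.

Write $\partial U(x)$ for the set of subgradients at $x$. The \emph{canonical
zigzag process} $(X_t,\Theta_t)$ follows $\dot X_t=\Theta_t$ and switches from
$\theta$ to $F_i\theta$ at rate
\[
 \lambda_i(x,\theta)=\min_{p\in\partial U(x)}(\theta_ip_i)_+ .
\]
This is $(\theta_i\partial_iU(x))_+$ wherever $U$ is differentiable. By Fubini's
theorem, another convention on the remaining null set gives the same process
from almost every starting point. Put
\[
 A_i=\{x:\ p_i\neq0\text{ for all }p\in\partial U(x)\},\qquad M_i=\R^d\setminus A_i .
\]
Component $i$ can only switch in $A_i$, and $x\in M_i$ means that $x_i$ is a
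mode of the $i$-th full conditional distribution.

A bounded measurable function $f$ on $E$ is \emph{conserved} if, for each $t$,
we have $f(X_t,\Theta_t)=f(X_0,\Theta_0)$ almost surely under $\P_\pi$. By
Lemma~\ref{lem:conserved} below, this amounts to the following conditions, for
all $\theta$, $t\in\R$ and $i$:
\begin{align}
 f(x+t\theta,\theta)&=f(x,\theta)&&\text{for almost every }x,\tag{C1}\label{C1}\\
 f(x,F_i\theta)&=f(x,\theta)&&\text{for almost every }x\in A_i.\tag{C2}\label{C2}
\end{align}
Statements about the values of a conserved function are always meant almost
everywhere. The \emph{ergodic components} are the atoms, modulo null sets, of
the $\sigma$-field generated by the conserved functions. We call the process
\emph{ergodic} if all conserved functions are constant.

\subsection{What the process can remember}

The following examples show the phenomena that a general answer must cover.

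\begin{example}[The maximum norm]\label{ex:max}
Let $U(x)=\|x\|_\infty$ in dimension $d\geq2$. The angular momenta
\[
 L_{ij}(x,\theta)=x_i\theta_j-x_j\theta_i
\]
are constant between switches, and
\begin{equation}\label{eq:flipL}
 L_{ij}(x,\theta)\,L_{ij}(x,F_i\theta)=x_i^2-x_j^2 .
\end{equation}
Only the coordinate of largest modulus can switch, so the signs of all the
$L_{ij}$ are conserved.
\end{example}

\begin{example}[Total variation on a ring]\label{ex:ring}
With the conventions $x_{d+1}=-x_1$ and $\theta_{d+1}=-\theta_1$, let
\begin{equation}\label{eq:ring}
 U(x)=\sum_{k=1}^d|x_{k+1}-x_k| .
\end{equation}
Under $\overline\pi$ the $d$ increments are independent Laplace variables. Let
$s_k=\sgn(x_{k+1}-x_k)$ and $s_0=-s_d$, and define
\begin{equation}\label{eq:Q}
 Q(x,\theta)=\frac12\sum_{k=1}^d(\theta_k+\theta_{k+1})s_k
            =\frac12\sum_{k=1}^d\theta_k(s_{k-1}+s_k).
\end{equation}
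The first expression gives \eqref{C1}, because $s_k$ cannot change while
$\theta_k=\theta_{k+1}$. The second gives \eqref{C2}, because
$\partial_kU=s_{k-1}-s_k$. So $Q$ is conserved. For $d=2$ we have
$U=2\|x\|_\infty$. For $d=3$, a trajectory with $Q=\pm2$ never enters the set
$\{s_1=-s_2=s_3\}$, which has target probability $1/4$.
\end{example}

\begin{example}[Without convexity]\label{ex:wild}
Let $U(x)=g(x_1-x_2)+h(x_1+x_2)$, where $g$ and $h$ are Lipschitz,
$|g'|=|h'|=1$ almost everywhere, and $e^{-U}$ is integrable. Then
$\partial_1U\,\partial_2U=0$ almost everywhere, and
$\theta_2\partial_1U-\theta_1\partial_2U$ changes neither between switches nor
at switches. For $\theta=(1,1)$ it equals $2g'(x_1-x_2)$, which may take both of
its values with positive measure in every ball.
\end{example}

\subsection{Main results}\label{sec:main}

For a signed index $a\in\{\pm1,\dots,\pm d\}$ we write $x_a=\scal{x,e_a}$, where
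$e_{-k}=-e_k$, and we put $A_a=A_{|a|}$ and $M_a=M_{|a|}$. The \emph{profiles}
of $U$ are the convex functions
\[
 U_a(s)=\min\{U(x):x_a=s\}.
\]
The \emph{centre} of $U$ is the point whose $k$-th coordinate is the midpoint of
the interval on which $U_k$ is minimal. In this subsection we take the centre as
the origin.

A \emph{word} is a sequence $w=(w_1,\dots,w_d)$ of signed indices with distinct
absolute values. Its velocity and its \emph{cell} are
\[
 \theta^w=e_{w_1}+\dots+e_{w_d},\qquad
 C_w=\{(x,\theta^w):x_{w_1}>\dots>x_{w_d}\}.
\]
The cells partition $E$ up to a null set. The \emph{rotation} of $w$ is
$(w_2,\dots,w_d,-w_1)$, and a \emph{circular word} is an orbit under rotation.
It can be pictured as $w_1,\dots,w_d,-w_1,\dots,-w_d$ written around a circle.
Each orbit has $2d$ elements, so there are $2^{d-1}(d-1)!$ circular words.

\begin{definition}[The graph of a potential]\label{def:graph}
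The vertices of $\cG(U)$ are the circular words. Let $w'$ be obtained from a
word $w$ by exchanging $w_r$ and $w_{r+1}$. We join the circular words of $w$
and $w'$ by an edge whenever the cone
\[
 \{x:\ x_{w_1}\geq\dots\geq x_{w_r}=x_{w_{r+1}}\geq\dots\geq x_{w_d}\}
\]
meets $A_{w_r}\cup A_{w_{r+1}}$.
\end{definition}

\begin{theorem}[Ergodic decomposition]\label{thm:main}
Let $U$ be a convex potential.
\begin{enumerate}
\item[(i)] Every conserved function is a function of the signs of the angular
momenta $L_{ij}$ about the centre.
\item[(ii)] The ergodic components are obtained by taking, for each connected
component of $\cG(U)$, the union of the cells of its words.
\item[(iii)] For each ergodic component $O$ and almost every $(x,\theta)\in O$,
\[
 \lim_{t\to\infty}
 \big\|\P_{(x,\theta)}[(X_t,\Theta_t)\in\cdot\,]-\pi(\,\cdot\mid O)\big\|_{\mathrm{TV}}=0 .
\]
\end{enumerate}
\end{theorem}

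Thus the limiting law of the position is $\overline\pi$, reweighted at $x$ by
the number of velocities $\theta$ with $(x,\theta)\in O$. The next two
statements describe the extreme cases.

\begin{corollary}[The most reducible targets]\label{cor:max}
Let $d\geq2$. There are at most $2^{d-1}(d-1)!$ ergodic components, with
equality if and only if $U$ is a function of $\|x\|_\infty$. In that case the
limiting law of the position is $\overline\pi$ conditioned on a set of measure
$1/(d-1)!$. For every convex potential in dimension two, the law of $X_t$
converges to $\overline\pi$ from almost every starting point.
\end{corollary}

Call two signed indices $a,b$ with $|a|\neq|b|$ \emph{linked} if $U_a=U_b$ and
the line $\R(e_a+e_b)$ is contained in $M_a\cap M_b$.

\begin{corollary}[A test for ergodicity]\label{cor:test}
If no two indices are linked, the process is ergodic. This holds if $U$ is
differentiable. It also holds if, for some sublevel set of $U$, the smallest
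coordinate box containing it has $d$ different side lengths.
\end{corollary}

In particular a generic rescaling of the coordinates restores ergodicity.
Without rescaling, the sampler can fail on very simple targets.

\begin{theorem}[A target that is never sampled correctly]\label{thm:ring}
Let $d\geq3$ and let $U$ be given by \eqref{eq:ring}. The ergodic components are
the $d$ sets $\{Q=q\}$, for $q=-(d-1),-(d-3),\dots,d-1$. In $\{Q=q\}$ the
limiting law of the position is proportional to
\[
 2^{-m(x)}\binom{m(x)}{(m(x)+q)/2}\,\overline\pi(dx),
 \qquad m(x)=\#\{1\leq k\leq d:s_{k-1}=s_k\}.
\]
None of these laws is $\overline\pi$.
\end{theorem}

For $d=3$, the sampler estimates the probability $1/4$ of Example~\ref{ex:ring}
as either $0$ or $2/5$.

The graph $\cG(U)$ is large, and one may hope for a quicker criterion. Unless
$\mathrm P=\mathrm{NP}$, none can be checked in polynomial time. Given $d\geq3$
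and a nonempty list $\cT$ of triples of distinct elements of $\{1,\dots,d\}$,
define the norms
\[
 G(x)=\frac{\|x\|_1+\max_{(i,j,k)\in\cT}|x_i-x_j+x_k|}{d+1},
 \qquad U_\cT(x)=\max\big(\|x\|_\infty,G(x)\big).
\]

\begin{theorem}[Hardness]\label{thm:hard}
Given $d$ and $\cT$, deciding whether the zigzag process for $U_\cT$ is ergodic
is coNP-complete.
\end{theorem}

\begin{remark}
A conservation law survives approximately after smoothing. Let $f$ be conserved
for $U$, and let $\widetilde U$ be a $\mathcal C^1$ potential with stationary
law $\widetilde\pi$. The process for $\widetilde U$ can only change $f$ by
switching a component $i$ at a point where $\partial_iU=0$. In stationarity, the
probability that this happens before time $t$ is at most
$t\int\|\nabla\widetilde U-\nabla U\|_1\,d\widetilde\pi$.
\end{remark}

\begin{remark}
Unlike \cite[Theorem 1]{BRZ}, our statements exclude a null set of starting
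points. This cannot be avoided: for the maximum norm, a trajectory that runs
along a diagonal never switches. We do not treat targets of restricted support,
for which a boundary rule must be chosen.
\end{remark}

\subsection{Strategy}

Section~\ref{sec:walls} is mostly geometric. We study the set on which a
conserved function is not locally constant. Along this set some components of
the velocity are frozen, which forces it to run into a crease of $U$. Comparing
the different ways of crossing the crease shows that the set is made of
\emph{walls}, contained in hyperplanes $x_i\pm x_j=\text{const}$. Each wall is
stable under the zigzag dynamics of the restriction of $U$ to its hyperplane.
An induction on the dimension then shows that all the walls pass through the
centre. Section~\ref{sec:components} identifies the graph and proves
convergence, and Section~\ref{sec:proofs} contains the proofs of the main
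results.

Three ideas are adapted from \cite{BRZ}: perturbing the switching times to open
up a class, using stationarity to constrain the classes, and merging two frozen
coordinates into one, which is done there to prove non-evanescence. That the
creases of a convex function lie on Lipschitz graphs is classical \cite{Zaj}.
The quantity $Q$ has relatives in other subjects. A charge of the same form
appears in the Hamiltonian particle model of Donahue and Dubovsky \cite{DD}, and
its combinatorial counterpart is Pretzel's invariant of graph orientations under
source-to-sink flips \cite{Pre}. The torus used in Section~\ref{sec:graph} comes
from the theory of toric partial orders \cite{DMR}.

\section{Walls}\label{sec:walls}

In this section the origin is arbitrary. Let $U^{(i)}(x)=\min_sU(x+se_i)$. This
is a convex potential in the variables other than $x_i$. We use the following
standard facts of convex analysis \cite[Sections 23--25]{Roc}.
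\begin{enumerate}
\item[(F1)] The map $\partial U$ is locally bounded and has a closed graph. In
particular $A_i$ is open, and the subgradients near a point of differentiability
are close to the gradient there.
\item[(F2)] The map $\partial U$ is monotone. In particular, if
$p\in\partial U(x)$ and $sp_i>0$, then $x+se_i\in A_i$.
\item[(F3)] We have $M_i=\{U=U^{(i)}\}$, and
$\partial U^{(i)}\subset\partial U$ on this set.
\item[(F4)] The restriction of $U$ to an affine subspace is a convex potential,
whose subgradients are the restrictions of those of $U$.
\end{enumerate}

\subsection{Orbits and frozen components}

The invariance of $\pi$ is known \cite{GSS}. It comes at no cost with the
description of conserved functions.

\begin{lemma}\label{lem:conserved}
The measure $\pi$ is invariant. A bounded measurable $f$ is conserved if and
only if it satisfies \eqref{C1} and \eqref{C2}.
\end{lemma}

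\begin{proof}
Fix $t$, an initial velocity and indices $i_1,\dots,i_n$. Under $\P_\pi$, the
paths on $[0,t]$ that switch exactly these components, at times
$s_1<\dots<s_n$, have a density in $(x(0),s_1,\dots,s_n)$. Up to a fixed
constant it is
\[
 e^{-U(x(0))}\prod_{k=1}^n\lambda_{i_k}\big(x(s_k),\theta(s_k-)\big)
 \exp\Big(-\int_0^t\Lambda(x(s),\theta(s))\,ds\Big),
 \qquad\Lambda=\sum_i\lambda_i .
\]
For almost every $x(0)$, the potential is differentiable at $x(s)$ for almost
every $s$. At such points
$\Lambda(y,\eta)-\Lambda(y,-\eta)=\scal{\eta,\nabla U(y)}$. Moreover
$\lambda_i(y,-F_i\eta)=\lambda_i(y,\eta)$. Hence the reversed path
$(x(t-s),-\theta(t-s))$ has the same density. Reversal preserves Lebesgue
measure on the parameters, so $\pi$ is invariant.

If $f$ is conserved, the paths with $n=0$ give \eqref{C1}. Those with $n=1$ then
give $f(x,\theta)=f(x,F_i\theta)$ almost everywhere on
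$\{\lambda_i(\cdot,\theta)>0\}$. Applying this to $\theta$ and $F_i\theta$ gives
\eqref{C2}. Conversely, under \eqref{C1} and \eqref{C2}, $f$ takes the same
value at both ends of almost every path of positive density.
\end{proof}

We work with a symmetric version of the admissible controls of \cite{BRZ}.

\begin{definition}[Orbits]
A \emph{move} is either a shift $(x,\theta)\to(x+t\theta,\theta)$ with
$t\in\R$, or a flip $(x,\theta)\to(x,F_i\theta)$ with $x\in A_i$. We write
$z\sim z'$ if finitely many moves lead from $z$ to $z'$. The equivalence classes
are called \emph{orbits}, and a union of orbits is called \emph{stable}. An
index $i$ is \emph{frozen} at $z$ if the projection of the orbit of $z$ lies in
$M_i$. The set of frozen indices is denoted by $J(z)$.
\end{definition}

The process never leaves a stable set, and the indicator of a measurable stable
set is conserved.

\begin{lemma}[Translating an orbit]\label{lem:translate}
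Let $f$ be conserved.
\begin{enumerate}
\item[(i)] If $(x,\theta)\sim(x',\theta')$, then
$(x+h,\theta)\sim(x'+h,\theta')$ for all small $h$, and
$f(x+h,\theta)=f(x'+h,\theta')$ for almost all small $h$.
\item[(ii)] Let $i\notin J(x,\theta)$. For all $(y,s)$ near $(x,0)$ we have
$i\notin J(y,\theta)$ and $(y,\theta)\sim(y+se_i,\theta)$. Near $x$, the
function $f(\cdot,\theta)$ does not depend on the $i$-th coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $A_i$ are open, so a sequence of moves remains valid after a small
translation. With \eqref{C1} and \eqref{C2} this proves (i). By (i), it is
enough to prove (ii) when $x\in A_i$. A shift by $t$, a flip of $i$, a shift by
$-t$ and a second flip of $i$ then move the position by $2t\theta_ie_i$. On
$A_i$ the functions $f(\cdot,\theta)$ and $f(\cdot,F_i\theta)$ coincide, so their
distributional derivatives vanish in the directions $\theta$ and $F_i\theta$,
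hence in the direction $e_i$.
\end{proof}

\begin{lemma}[Frozen components meet a slope]\label{lem:slope}
Suppose that $J=J(x,\theta)$ is nonempty, and let $v=\sum_{j\in J}\theta_je_j$.
The orbit of $(x,\theta)$ contains a point $(x',\theta')$ such that
$\scal{p,v}\neq0$ for all $p\in\partial U(x')$.
\end{lemma}

\begin{proof}
Let $I$ be the complement of $J$, and define a convex potential on
$\R\times\R^I$ by
\[
 V(t,y)=U\Big(x+tv+\sum_{i\in I}y_ie_i\Big).
\]
The components in $J$ of the velocity are constant on the orbit. We may
therefore view the orbit as a subset $\Omega$ of the state space of $V$, on
which the $t$-component of the velocity is $+1$. It is open by
Lemma~\ref{lem:translate}(ii). If the conclusion fails, then by (F4) the
$t$-component cannot be flipped anywhere in $\Omega$, and $\Omega$ is stable for
$V$. With positive probability the stationary zigzag process for $V$ starts in
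$\Omega$, and its $t$-coordinate then tends to infinity. This is impossible for
a stationary process.
\end{proof}

\subsection{The singular set is flat}

Fix a conserved function $f$. Its \emph{singular set} $Z$ consists of the points
$(x,\theta)$ such that $f(\cdot,\theta)$ is not constant on any neighbourhood of
$x$. This set is closed, and it is stable by Lemma~\ref{lem:translate}. If $Z$
is empty, then $f$ is constant, because no $A_i$ is empty.

\begin{definition}[Wall points]
A point $(x,\theta)$ is a \emph{wall point} if there are $i\neq j$ such that,
near $x$, the function $f(\cdot,\theta)$ takes two different constant values on
the two sides of the hyperplane
\[
 H=\{y:\theta_i(y_i-x_i)=\theta_j(y_j-x_j)\}.
\]
We then say that $f$ has a wall in $H$.
\end{definition}

\begin{proposition}\label{prop:flat}
The wall points are dense in $Z$.
\end{proposition}

\begin{proof}
Take an open set that meets $Z$, and in the intersection choose $(x,\theta)$
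with as few frozen indices as possible. Let $J=J(x,\theta)$. By
Lemma~\ref{lem:translate}(ii), $J$ is nonempty and all nearby points of $Z$ have
the same frozen set. We look for wall points arbitrarily close to $(x,\theta)$,
with indices $i,j\in J$.

By Lemma~\ref{lem:translate}(i), we may replace $(x,\theta)$ by the point given
by Lemma~\ref{lem:slope}. The sign of $\scal{p,v}$ is constant on the convex set
$\partial U(x)$. We may take it to be positive, since $f(y,-\eta)$ is conserved
along with $f(y,\eta)$. After reflecting coordinates, we may also assume that
$\theta=(1,\dots,1)$. For a small open ball $B$ around $x$ and some $\delta>0$,
we then have
\begin{equation}\label{eq:setting}
 \Gamma:=\{y\in B:(y,\theta)\in Z\}\subset\bigcap_{k\in J}M_k,
 \qquad\sum_{k\in J}p_k>d\delta\quad\text{for }p\in\partial U(y),\ y\in B .
\end{equation}
The set $\Gamma$ is locally invariant under translation along $\theta$, and
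along $e_k$ for $k\notin J$.

\smallskip\noindent\emph{Step 1: a criterion for $\Gamma$ to be a graph.}
Let $k\in J$ and $y\in\Gamma$, and suppose that every point of $\Gamma$ near $y$
has a subgradient with $p_k\geq\delta$. We claim that, near $y$, the set
$\Gamma$ is a Lipschitz graph in the direction $e_k$, that $f(\cdot,\theta)$
takes two different constant values on its two sides, and that the lower side is
contained in $M_k$.

Let $y',y''\in\Gamma$ be near $y$, with $y''_k\geq y'_k$. Choose subgradients
$p'$ and $p''$ at these points with $p'_k\geq\delta$ and $p''_k=0$. Monotonicity
gives
\[
 0\leq\scal{p''-p',y''-y'}\leq-\delta(y''_k-y'_k)+C\sum_{l\neq k}|y''_l-y'_l|,
\]
where $C$ depends only on a bound for $\partial U$ on $B$. So $\Gamma$ is locally
contained in a Lipschitz graph. This graph divides a suitable neighbourhood of
$y$ into two connected open sets. Neither meets $\Gamma$, so $f(\cdot,\theta)$
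is constant on each. The two constants differ because $y\in\Gamma$, and
therefore $\Gamma$ is the whole graph in this neighbourhood.

Let $\alpha$ be the value on the upper side. That side lies in $A_k$ by (F2), so
$f(\cdot,F_k\theta)=\alpha$ on it. For small $s>0$ it contains the point
$y-sF_k\theta=(y-s\theta)+2se_k$. By \eqref{C1}, $f(\cdot,F_k\theta)=\alpha$ on
a full neighbourhood of $y$. By \eqref{C2}, the lower side does not meet $A_k$
in this neighbourhood. The claim is proved.

\smallskip\noindent\emph{Step 2: $\Gamma$ is a graph in two directions.}
For $k\in J$, the points of $\Gamma$ having a subgradient with $p_k\geq\delta$
form a relatively closed set. By \eqref{eq:setting} these finitely many sets
cover $\Gamma$, so one of them, say for $k=i$, has relative interior. Apply
Step 1 there. Call the upper and lower sides $N_1$ and $N_2$, and let
$\alpha\neq\beta$ be the values of $f(\cdot,\theta)$ on them. We have
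$U=U^{(i)}$ on $N_2$.

Since $\Gamma$ is a graph in the direction $e_i$, it contains a point at which
$U^{(i)}$ is differentiable. By (F3) and \eqref{eq:setting},
$\partial_jU^{(i)}>\delta$ at this point for some $j\in J\setminus\{i\}$. By
(F1) and (F3), Step 1 applies there with $k=j$, and $N_2\subset A_j$ nearby. The
side contained in $M_j$ must therefore be $N_1$. After shrinking the
neighbourhood, $\Gamma$ is a Lipschitz graph in both directions $e_i$ and $e_j$,
and
\[
 U=U^{(j)}\ \text{ on }N_1\cup\Gamma,\qquad U=U^{(i)}\ \text{ on }N_2\cup\Gamma .
\]
In particular $U=\max(U^{(i)},U^{(j)})$ there.

\smallskip\noindent\emph{Step 3: the normal to $\Gamma$.}
By Step 2, at almost every $y\in\Gamma$ the graph has a tangent hyperplane and
the gradients $p=\nabla U^{(j)}(y)$ and $q=\nabla U^{(i)}(y)$ exist. Fix such a
point, and put
\[
 n=p-q,\qquad J_1=\{k\in J:p_k\neq0\},\qquad J_2=\{k\in J:q_k\neq0\}.
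\]
The set $\partial U(y)$ is the segment $[p,q]$. By \eqref{eq:setting}, $J_1$ and
$J_2$ are nonempty, and $p_kq_k\leq0$ for all $k\in J$. Hence $n_k\neq0$ on
$J_1\cup J_2$. As $U^{(i)}=U^{(j)}$ on $\Gamma$, the vector $n$ is normal to
$\Gamma$. It follows that $\scal{n,\theta}=0$, that the support of $n$ is
exactly $J_1\cup J_2$, and that this support contains $i$ and $j$.

Write $n(S)=\sum_{k\in S}n_k$, so that $\scal{n,F_S\theta}=-2n(S)$. If
$n(S)\neq0$, the line through $y$ with direction $F_S\theta$ crosses $\Gamma$.
By \eqref{C1} we obtain the following rule.
\begin{quote}
If $n(S)\neq0$ and $f(\cdot,F_S\theta)$ is constant on one side of $\Gamma$ near
$y$, then it is constant on a neighbourhood of $y$.
\end{quote}
Near $y$, (F1) shows that $N_1\subset A_k$ for $k\in J_1$ and $N_2\subset A_k$
for $k\in J_2$. Let $S\subset J_1$ and $T\subset J_2$ satisfy $n(S)\neq0$ and
$n(T)\neq0$. By \eqref{C2} and the rule,
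\[
 f(\cdot,F_S\theta)=\alpha\quad\text{and}\quad f(\cdot,F_T\theta)=\beta
 \qquad\text{on both sides of $\Gamma$ near }y .
\]
Taking singletons shows that $J_1$ and $J_2$ are disjoint. Now flip the indices
of $T$ in $N_2$, and those of $S$ in $N_1$. We find that
$f(\cdot,F_{S\cup T}\theta)$ equals $\alpha$ on $N_2$ and $\beta$ on $N_1$. The
rule forces
\begin{equation}\label{eq:balance}
 n(S)+n(T)=0 .
\end{equation}
For singletons, \eqref{eq:balance} says that $n_k$ equals some $\tau\neq0$ on
$J_1$ and $-\tau$ on $J_2$. For $S=J_1$ and a singleton $T$, it then gives
$|J_1|=1$. Likewise $|J_2|=1$.

Thus $n$ is a multiple of $e_i-e_j$ at almost every point of the graph. A
Lipschitz graph with this property is locally a hyperplane $y_i-y_j=\text{const}$,
so its points are wall points.
\end{proof}

\subsection{The process on a wall}

Suppose that $f$ has a wall in $H$. After reflecting and translating
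coordinates, we have $H=\{y_i=y_j\}$. As coordinates on $H$ we use $t=y_i=y_j$
and the $y_k$ with $k\neq i,j$. The state space of the convex potential $U|_H$
is then identified with the set of $(y,\eta)$ such that $y\in H$ and
$\eta_i=\eta_j$. Let $W_H$ be the set of those $(y,\eta)$ near which
$f(\cdot,\eta)$ takes two different constant values on the two sides of $H$.
Note that $W_H$ is defined in terms of $f$ alone.

\begin{proposition}\label{prop:wallprocess}
The set $W_H$ is nonempty, open and stable for $U|_H$. Its projection is
contained in $M_i\cap M_j$.
\end{proposition}

\begin{proof}
It is nonempty and open by definition. The last assertion follows from
Lemma~\ref{lem:translate}(ii). For $U|_H$, the shifts and the flips of an index
$k\neq i,j$ are also moves for $U$. They preserve $W_H$ by
Lemma~\ref{lem:translate}(i).

It remains to consider a flip of the merged coordinate $t$ at a point
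$(y,\eta)\in W_H$. By (F4) and (F1), $p_i+p_j$ then has a constant nonzero sign
for all subgradients $p$ near $y$. Suppose that this sign is positive. Every
$y'\in H$ near $y$ lies in $M_j$, so it has a subgradient with $p_j=0$, and
hence $p_i>0$. By (F2), the side $\{y_i>y_j\}$ lies in $A_i$ near $y$. In the
same way the other side lies in $A_j$. If the sign is negative, the two sides
exchange their roles.

Let $\alpha$ and $\beta$ be the values of $f(\cdot,\eta)$ on the side in $A_i$
and on the side in $A_j$. The velocities $F_i\eta$ and $F_j\eta$ cross $H$, so
$f(\cdot,F_i\eta)=\alpha$ and $f(\cdot,F_j\eta)=\beta$ on a neighbourhood of
$y$. Consequently $f(\cdot,F_iF_j\eta)$ equals $\beta$ on the side in $A_i$ and
$\alpha$ on the side in $A_j$. This means that $(y,F_iF_j\eta)\in W_H$.
\end{proof}

\subsection{All walls pass through the centre}

So far there could be infinitely many parallel walls. To exclude this, we show
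that the values of a potential on the projection of any open stable set
determine its profiles, even if the projection is a small part of the space.

\begin{proposition}[Rigidity of the profiles]\label{prop:profiles}
Let $U$ be a convex potential on $\R^d$.
\begin{enumerate}
\item[$(a_d)$] Let $W$ be a nonempty open stable set. If a convex potential
$\widetilde U$ agrees with $U$ on the projection of $W$, then
$\widetilde U_k=U_k$ for every $k$.
\item[$(b_d)$] If a conserved function has a wall in $H=\{y_i=y_j\}$, then the
$t$-profile of $U|_H$ equals both $U_i$ and $U_j$. For $k\neq i,j$, the $k$-th
profile of $U|_H$ is $U_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement $(a_1)$ holds because the projection of $W$ is $\R$. Let $d\geq2$ and
assume $(a_{d-1})$.

We first prove $(b_d)$. By Proposition~\ref{prop:wallprocess} and (F3), the
three convex potentials $U|_H$, $U^{(i)}|_H$ and $U^{(j)}|_H$ agree on the
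projection of $W_H$. By $(a_{d-1})$ they have the same profiles. Since
$U^{(i)}|_H$ is the minimum of $U$ over $y_i$ with $y_j=t$, its $t$-profile is
$U_j$ and its $k$-th profile is $U_k$. Similarly, the $t$-profile of
$U^{(j)}|_H$ is $U_i$.

We now prove $(a_d)$. The projection $D$ of $W$ is open, so the two potentials
allow the same flips in $D$. Hence $W$ is stable for both, and $f=\mathbf 1_W$
is conserved for both. If $f$ is constant, then $D$ is dense and
$\widetilde U=U$. Otherwise $f$ has a wall in some hyperplane $H$, by
Proposition~\ref{prop:flat}. Normalize the coordinates so that
$H=\{y_i=y_j\}$. At each point of $W_H$ we have $f=1$ on one side, so the
projection of $W_H$ lies in $\overline D$. By $(a_{d-1})$, the restrictions
$U|_H$ and $\widetilde U|_H$ have the same profiles. Applying $(b_d)$ to $U$ and
to $\widetilde U$ completes the induction.
\end{proof}

\begin{proposition}\label{prop:cells}
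If a conserved function has a wall in $H$, then the centre of $U$ belongs to $H$
and is also the centre of $U|_H$. With the centre as origin, every conserved
function is constant on each cell $C_w$.
\end{proposition}

\begin{proof}
The first assertion follows from $(b_d)$. It implies that every wall point
satisfies $\theta_ix_i=\theta_jx_j$ for some $i\neq j$. This condition is
closed, so by Proposition~\ref{prop:flat} it holds on all of $Z$. The cells are
thus connected open sets that do not meet $Z$.
\end{proof}

\section{Ergodic components}\label{sec:components}

From now on the centre is again the origin.

\subsection{Passing between cells}\label{sec:graph}

\begin{proposition}\label{prop:graph}
A function that is constant on each cell is conserved if and only if its value
depends only on the circular word and is the same at the two ends of every edge
of $\cG(U)$.
\end{proposition}

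\begin{proof}
Suppose that $f$ is conserved. Given a word $w$, fix $x_{w_2}>\dots>x_{w_d}$.
Take $x_{w_1}$ larger than the moduli of these numbers, and so large that
$x\in A_{w_1}$. Near $x$, flipping the component $|w_1|$ sends $C_w$ to the cell
of the rotated word. By \eqref{C2}, $f$ has the same value on both cells.

Next, suppose that the cone of Definition~\ref{def:graph} meets $A_a$, where $a$
is $w_r$ or $w_{r+1}$. As $A_a$ is open, they meet at a point where all the
inequalities defining the cone are strict. Near that point $f(\cdot,\theta^w)$
does not depend on $x_a$, and varying $x_a$ leads from $C_w$ to $C_{w'}$. So the
values on these two cells agree.

For the converse, \eqref{C1} is clear because shifts preserve cells. Let
$x\in A_k$ have coordinates of distinct moduli. By (F2) we can send $x_k$ to one
of $\pm\infty$ without leaving $A_k$. On the way, the words of $(x,\theta)$ and
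$(x,F_k\theta)$ change only by exchanges involving the letter $\pm k$. These
take place at points of $A_k$, so they follow edges of $\cG(U)$. Once $|x_k|$ is
the largest modulus, one of the two words is the rotation of the other. This
proves \eqref{C2}.
\end{proof}

\begin{lemma}\label{lem:linked}
If a conserved function takes different values on two cells whose words differ
by an exchange of adjacent letters $a$ and $b$, then $a$ and $b$ are linked.
\end{lemma}

\begin{proof}
The function has a wall in $H=\{x_a=x_b\}$, so $U_a=U_b$ by
Proposition~\ref{prop:profiles}. Apply Propositions~\ref{prop:cells}
and~\ref{prop:graph} to the potential $U|_H$, whose centre is the origin, and to
the indicator of $W_H$. Up to a null set, $W_H$ contains all the cells of some
circular word. For each sign of the merged coordinate, one of these cells has
that coordinate as its first letter. The closure of the projection of $W_H$
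therefore contains both halves of the line $\R(e_a+e_b)$. By
Proposition~\ref{prop:wallprocess}, this line lies in the closed set
$M_a\cap M_b$.
\end{proof}

Circular words have a convenient picture. Given $\varphi\in(\R/2\mathbb Z)^d$
with $\varphi_1=0$, place the letter $k$ at $\varphi_k$ and the letter $-k$ at
$\varphi_{-k}=\varphi_k+1$, on a circle of length two. The hypersurfaces
$\{\varphi_a=\varphi_b\}$ cut this $(d-1)$-dimensional torus into open
simplices, one for each circular word. Crossing $\{\varphi_a=\varphi_b\}$ at a
generic point exchanges $a$ with $b$, and $-a$ with $-b$.

\begin{remark}[Dimension three]
Let $d=3$, and say that a plane $\{x_i=\pm x_j\}$ is \emph{blocked} if it lies
in $M_i\cap M_j$. The cones of Definition~\ref{def:graph} for $w$ and for its
third rotation $-w$ are opposite half-planes. So an exchange gives an edge
exactly when its plane is not blocked. The six planes correspond to three pairs
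of parallel circles on the two-dimensional torus. It follows that the process
fails to be ergodic if and only if both planes of some pair $\{i,j\}$ are
blocked, or each of the three pairs has a blocked plane.
\end{remark}

\subsection{Convergence within a component}

We use the following theorem of Pich\'or and Rudnicki \cite{PR}. Let $(S_t)$ be
a strongly continuous semigroup of Markov operators on $L^1$ of a
$\sigma$-finite measure space. Suppose that some $S_t$ dominates a nonzero
positive integral operator, and that there is exactly one invariant density,
which is positive almost everywhere. Then $S_tg$ converges in $L^1$ to this
density, for every density $g$.

\begin{proposition}\label{prop:convergence}
If $O$ is an ergodic component, then from almost every point of $O$ the law of
the process converges in total variation to $\pi(\,\cdot\mid O)$.
\end{proposition}

\begin{proof}
The measure $\pi(\,\cdot\mid O)$ is invariant and ergodic. The evolution of
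densities with respect to it is therefore a Markov semigroup whose only
invariant density is $1$. It is strongly continuous, since translations are
continuous in $L^1$ and the probability of a switch before time $t$ is $O(t)$,
locally uniformly in the starting point.

Let $\nu_t(z,\cdot)$ be the part of the law at time $t$, starting from $z$, that
comes from paths on which every component has switched. Given the sequence of
switched indices, the switching times have a density. The final position is an
affine function of these times, with partial derivatives $\pm2e_{i_k}$, so it
has full rank (compare \cite[Section 3.1]{BRZ}). Hence $\nu_t(z,\cdot)$ is
absolutely continuous. Its mass tends to one for almost every $z$, because a
coordinate of the stationary process cannot move in the same direction forever.

The theorem of \cite{PR} thus applies, and gives convergence from every
absolutely continuous law on $O$. For almost every $z\in O$ and every integer
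$n$, the measure $\nu_n(z,\cdot)$ is carried by $O$. We conclude by applying the
Markov property at time $n$ and then letting $n\to\infty$.
\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) follows from Propositions~\ref{prop:cells} and~\ref{prop:graph}, and
part (iii) is Proposition~\ref{prop:convergence}. For (i), extend
$L_{ab}=x_a\theta_b-x_b\theta_a$ to signed indices. On $C_w$ we have
$L_{ab}=x_a-x_b$ when $a$ and $b$ are letters of $w$, and changing the sign of
one index changes the sign of $L_{ab}$. So $L_{ab}>0$ exactly when $b$ is among
the $d-1$ letters that follow $a$ around the circle. Among those letters, $b$
precedes $b'$ exactly when $L_{bb'}>0$. The circular word and the signs of the
angular momenta therefore determine each other.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
The bound is the number of vertices of $\cG(U)$. It is attained if and only if
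the signs of all the $L_{ij}$ are conserved. By \eqref{eq:flipL}, this means
that $A_i\subset\{|x_i|=\|x\|_\infty\}$ for all $i$. Equivalently, on each cone
$\{x_a=\|x\|_\infty\}$ the potential is a function of $x_a$ alone. These
functions all coincide, because the cones for $a$ and $b$ share a ray when
$|a|\neq|b|$. So equality holds exactly for functions of $\|x\|_\infty$.

For such a potential all cells have the same mass, by symmetry, and each
component has mass $1/(2^{d-1}(d-1)!)$. If $|x_k|$ is the unique largest
modulus, then $\sgn L_{kj}=\theta_j\sgn x_k$ for all $j\neq k$. A component
therefore contains exactly two velocities over almost every point of its
projection. Its position marginal is thus $\overline\pi$ conditioned on the
projection, and the projection has measure $1/(d-1)!$. When $d=2$, either there
is a single component or we are in this case, with a projection of full measure.
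\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Rotations and exchanges connect all words, so the first assertion follows from
Lemma~\ref{lem:linked}. If $U$ is differentiable and $a,b$ are linked, then $U$
is constant on the line $\R(e_a+e_b)$, which is impossible. Finally, the $k$-th
side of the smallest box containing $\{U\leq h\}$ is the interval
$\{U_k\leq h\}$, so linked indices give sides of equal length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
The potential is even, so its centre is the origin. Arrange the signed indices
in the ring $1,\dots,d,-1,\dots,-d$. Let $a,b$ with $|a|\neq|b|$ not be
neighbours in this ring. At $x=e_a+e_b$ we have $x_a=1$, while both neighbours
of $a$ carry a value in $\{0,-1\}$. Hence $x\in A_a$, and $a,b$ are not linked.

Remove from the torus of Section~\ref{sec:graph} only the hypersurfaces that
belong to pairs of neighbours. By Lemma~\ref{lem:linked}, a conserved function
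is constant on each connected piece of what remains. The remaining set is
parametrized by the lengths $\ell_k\in(0,2)$ of the positively oriented arcs
from the letter $k$ to its successor in the ring, for $1\leq k\leq d$. The only
constraint is that $\ell_1+\dots+\ell_d$ be an odd integer. There are thus $d$
pieces, each of them convex, and at most $d$ ergodic components.

Under $\overline\pi$ the signs $s_1,\dots,s_d$ are independent and uniform.
Since $s_0=-s_d$, the variable $m$ takes exactly the nonnegative values
$d-1,d-3,\dots$ with positive probability. By \eqref{eq:Q}, given $x$, the
variable $Q$ is a sum of $m(x)$ independent uniform signs. So $Q$ takes the $d$
stated values with positive probability, and its level sets must be the
components. The formula for the limiting law is Bayes' rule.

It remains to see that the weight is not constant. If $|q|\geq2$, it vanishes at
the smallest value of $m$, which is $0$ or $1$. If $|q|\leq1$, it decreases
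strictly when $m$ is replaced by $m+2$, and $m$ takes at least two values
because $d\geq3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Again the centre is the origin. Call a velocity $\theta$ \emph{cut} if
$\theta_i=-\theta_j=\theta_k$ for some $(i,j,k)\in\cT$. Then $G(\theta)>1$ if
$\theta$ is cut, and $G(\theta)=1$ otherwise. Call a circular word \emph{intact}
if none of its $2d$ velocities is cut. We claim that the process is ergodic if
and only if no circular word is intact.

Suppose that $\theta$ is cut. Near the point $x=\theta$ we have $U_\cT=G$, and
every subgradient at this point satisfies $\theta_lp_l\geq1/(d+1)$ for all $l$.
The point therefore belongs to every $A_l$. It also belongs to every cone of
Definition~\ref{def:graph} with $\theta^w=\theta$. So all the words with
velocity $\theta$ are connected in $\cG(U_\cT)$. Any two velocities occur in a
common circular word: take a word for the first one that begins with the
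coordinates in which they differ. Hence the circular words that are not intact
all lie in one connected component.

Now let $w$ belong to an intact circular word, and let $\theta^r$ be the
velocity after $r$ rotations. For every $x$,
\[
 x=\frac{x_{w_1}+x_{w_d}}2\,\theta^0-\sum_{r=1}^{d-1}\frac{x_{w_r}-x_{w_{r+1}}}2\,\theta^r .
\]
On the projection of $C_w$, the moduli of the coefficients add up to
$\max(x_{w_1},-x_{w_d})=\|x\|_\infty$. As $G$ is a norm with $G(\theta^r)=1$, we
get $U_\cT=\|\cdot\|_\infty$ on this open set. By Example~\ref{ex:max}, the
indicator of the union of the cells of the circular word satisfies \eqref{C1}
and \eqref{C2} for the maximum norm. It therefore satisfies them for $U_\cT$ as
well, and the claim follows. An intact word can be verified in polynomial time,
so the problem is in coNP.

For hardness we use the betweenness problem, which is NP-complete \cite{Opa}.
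One is given triples $(i,j,k)$ of distinct elements of $\{1,\dots,n\}$, and asks
for a total order that puts $j$ between $i$ and $k$ for every triple. Set
$d=n+2$, and let $\cT$ consist of the given triples together with $(n+1,l,n+2)$
for all $l\leq n$.

If such an order exists, write it between the letters $n+1$ and $n+2$. Each
velocity of the resulting circular word changes sign at most once along this
list, so the circular word is intact.

Conversely, consider an intact circular word. A rotation flips one component, so
$\theta_{n+1}=\theta_{n+2}$ for one of its velocities. This velocity is not cut,
so it is $\pm(1,\dots,1)$. After $d$ further rotations if necessary, we obtain a
word with positive letters, that is, a total order. Suppose that $j$ came first
or last within a triple $(i,j,k)$. Rotating the word, we would reach a cut
velocity just after $j$ is flipped in the first case, and just before in the
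second. Hence the order solves the betweenness problem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADNR} C.~Andrieu, A.~Durmus, N.~N\"usken and J.~Roussel.
Hypocoercivity of piecewise deterministic Markov process-Monte Carlo.
\emph{Ann. Appl. Probab.}, 31(5):2478--2517, 2021.

\bibitem{Bie} J.~Bierkens.
Scaling results for piecewise deterministic Monte Carlo: a survey.
arXiv:2607.22449, 2026.

\bibitem{BFR} J.~Bierkens, P.~Fearnhead and G.~O. Roberts.
The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data.
\emph{Ann. Statist.}, 47(3):1288--1320, 2019.

\bibitem{BRZ} J.~Bierkens, G.~O. Roberts and P.-A. Zitt.
Ergodicity of the zigzag process.
\emph{Ann. Appl. Probab.}, 29(4):2266--2301, 2019.

\bibitem{BVD} A.~Bouchard-C\^ot\'e, S.~J. Vollmer and A.~Doucet.
The Bouncy Particle Sampler: a nonreversible rejection-free Markov chain Monte Carlo method.
\emph{J. Amer. Statist. Assoc.}, 113:855--867, 2018.

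\bibitem{CPWF} A.~Chevallier, S.~Power, A.~Q. Wang and P.~Fearnhead.
PDMP Monte Carlo methods for piecewise smooth densities.
\emph{Adv. in Appl. Probab.}, 2024. arXiv:2111.05859.

\bibitem{DMR} M.~Develin, M.~Macauley and V.~Reiner.
Toric partial orders.
\emph{Trans. Amer. Math. Soc.}, 368:2263--2287, 2016.

\bibitem{DD} J.~C. Donahue and S.~Dubovsky.
Classical integrability of the zigzag model.
\emph{Phys. Rev. D}, 102:026005, 2020.

\bibitem{GSS} J.~V. Goldman, T.~Sell and S.~S. Singh.
Gradient-based Markov chain Monte Carlo for Bayesian inference with non-differentiable priors.
\emph{J. Amer. Statist. Assoc.}, 117:2182--2193, 2022.

\bibitem{LW} J.~Lu and L.~Wang.
On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms.
\emph{Ann. Appl. Probab.}, 32(2):1333--1361, 2022.

\bibitem{Opa} J.~Opatrny.
Total ordering problem.
\emph{SIAM J. Comput.}, 8(1):111--114, 1979.

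\bibitem{PR} K.~Pich\'or and R.~Rudnicki.
Continuous Markov semigroups and stability of transport equations.
\emph{J. Math. Anal. Appl.}, 249:668--685, 2000.

\bibitem{Pre} O.~Pretzel.
On reorienting graphs by pushing down maximal vertices.
\emph{Order}, 3:135--153, 1986.

\bibitem{Roc} R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{DDZ} J.~Tatang Demano, P.~Dobson and K.~Zygalakis.
Piecewise deterministic sampling for constrained distributions.
arXiv:2508.05462, 2025.

\bibitem{VR} G.~Vasdekis and G.~O. Roberts.
Speed up Zig-Zag.
\emph{Ann. Appl. Probab.}, 33(6A):4693--4746, 2023.

\bibitem{Zaj} L.~Zaj\'{\i}\v{c}ek.
On the differentiation of convex functions in finite and infinite dimensional spaces.
\emph{Czechoslovak Math. J.}, 29:340--348, 1979.

\end{thebibliography}

\end{document}
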